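\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of\\[1mm]
convolutional neural network image classifiers}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
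Least squares plug-in classifiers based on convolutional neural networks
are considered. Kohler, Krzy\.zak and Walter (2020) showed that in a
generalized hierarchical max-pooling model their rate of convergence is
free of the curse of dimensionality. A short proof of this theorem is
given, for the same estimate and under the same assumptions. The networks
are examined only on finite sets of images, where they execute simple
programs exactly and where their rounded outputs can be counted directly.
The only results quoted are Hoeffding's lemma and the classical bound on
the number of sign patterns of polynomials. The proof also yields a smaller
logarithmic factor.

\section{Introduction}

\subsection{Scope of this article}
Kohler, Krzy\.zak and Walter (2020), abbreviated KKW in the sequel,
identified a model for images in which convolutional neural networks learn
at a rate whose exponent does not depend on the number of pixels. Their
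proof has twelve lemmas. It builds a convolutional network level by level,
bounds covering numbers through the VC dimension, and imports both an oracle
inequality and an approximation theorem for very deep ReLU networks. The
aim of this article is a much shorter proof which imports neither.

\subsection{Image classification}
Let $d_1,d_2>1$ be integers and $D=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$.
An image is a point of $[0,1]^D$. We observe independent copies
$(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a pair $(\bX,Y)$, which consists of a
random image and its class $Y\in\{0,1\}$ and is independent of these data.
With the a posteriori probability $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$, the
misclassification risk $\PROB\{f(\bX)\neq Y\}$ is minimized by the Bayes
classifier $f^*=\IND_{\{\eta>1/2\}}$.

\subsection{Plug-in classifiers}
Let $f_n=\IND_{\{h_n\geq1/2\}}$ for some function $h_n$ computed from the
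data. Wherever $f_n$ and $f^*$ differ, $1/2$ lies between $h_n$ and $\eta$.
Therefore
\begin{equation}
\label{eq:plug}
\begin{split}
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
&=\EXP\big\{|2\eta(\bX)-1|\cdot\IND_{\{f_n(\bX)\neq f^*(\bX)\}}\big\}\\
&\leq2\sqrt{\EXP|h_n(\bX)-\eta(\bX)|^2}.
\end{split}
\end{equation}

\subsection{The hierarchical max-pooling model}
In the model of KKW a window is moved over the image, each position receives
a score which is composed of the scores of the four quadrants of the window,
and the largest score is kept. For $l\in\N$ with $2^l\leq\min\{d_1,d_2\}$ put
\[
I=\{0,\dots,2^l-1\}^2,\qquad J=\{\bi\in D:\bi+I\subseteq D\}.
\]
The window of the image $\bx$ at position $\bi\in J$ is
$\bx_{\bi+I}=(x_{\bi+\bt})_{\bt\in I}$.

\begin{definition}
\label{de1}
\textbf{a)} The \textbf{hierarchical model of level $0$} maps a single pixel
to its value. A \textbf{hierarchical model of level $k\geq1$} is a function
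of a $2^k\times2^k$ window which is obtained by evaluating a hierarchical
model of level $k-1$ on each quadrant and applying a function
$\R^4\to[0,1]$ to the four results. The four models may be different. Thus a
model of level $l$ is a tree of $N=(4^l-1)/3$ functions $\R^4\to[0,1]$, which
we call its \textbf{nodes}.

\noindent
\textbf{b)} The function $\eta$ satisfies a \textbf{generalized hierarchical
max-pooling model of order $d^*$ and level $l$} if
\begin{equation}
\label{eq:model}
\eta(\bx)=g\Big(\max_{\bi\in J}f^{(1)}(\bx_{\bi+I}),\dots,
\max_{\bi\in J}f^{(d^*)}(\bx_{\bi+I})\Big)
\end{equation}
for some $g:\R^{d^*}\to[0,1]$ and hierarchical models
$f^{(1)},\dots,f^{(d^*)}$ of level $l$. The model has \textbf{smoothness
constraints $p_1$ and $p_2$} if all nodes are $(p_1,C_1)$--smooth and $g$ is
$(p_2,C_2)$--smooth for some $C_1,C_2>0$ (see Subsection \ref{se:not}).
\end{definition}

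\subsection{Main results}
Theorem \ref{th1} below contains the main theorem of KKW. Three observations
make its proof short.

First, the least squares criterion sees a network only on the sample. So it
is enough to approximate $\eta$ by a function which agrees with some network
on each finite set, and this function may be discontinuous. We can therefore
compute with exact comparisons and exact digits. The treatment of cell
boundaries, which burdens uniform approximation by ReLU networks, disappears,
and the approximation result can be proven from Taylor's formula in about a
page (Lemma \ref{le:approx}).

Second, the filters of the last convolutional layers cover a whole window.
Each of these layers can execute one step of an arbitrary program on all
windows at once (Lemma \ref{le:sim}). The layers need not be matched with the
levels of the hierarchy.

Third, rounding the output of the network does not change the classifier.
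On a finite set there are only finitely many rounded networks. We count them
directly (Lemma \ref{le:count}), and one exponential moment turns the count
into a risk bound (Lemma \ref{le:risk}). No VC dimension and no theorem on
packing or covering numbers is needed.

\subsection{Discussion of related results}
The model, the estimate and the rate are due to KKW. From their proof we also
keep the representation of a number as a difference of two channels, the
Lipschitz propagation of errors through the tree, and the handling of
max-pooling by pairwise comparisons. Their analysis was carried over to the
cross-entropy loss by Kohler and Langer (2020), to local pooling by Walter
(2021), and to a rotationally symmetric model by Kohler and Walter (2022).
We are not aware of an earlier simplification of the original proof.

That ReLU networks of bounded width and depth $L$ approximate
$(p,C)$--smooth functions of $d$ variables with error $O(L^{-2p/d})$ is known
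from Yarotsky (2018), Yarotsky and Zhevnerchuk (2020) and Kohler and Langer
(2021); KKW quote the last of these. The coding scheme in Lemma
\ref{le:approx} is that of Yarotsky and Zhevnerchuk. It combines the
incremental coding of Taylor polynomials of Kolmogorov and Tikhomirov (1959)
with the bit extraction of Bartlett, Maiorov and Meir (1998). Nagler (2026),
who also arranges the grid in a single sequence, proves a sharper uniform
result with bounded weights. Approximation by networks with threshold and
linear neurons is studied by Kong et al.\ (2025). The exact replacement of
thresholds by ReLU neurons on a finite set appears in work on memorization,
see Park et al.\ (2021), and neurons are used as registers in Kidger and Lyons
(2020).

Counting sign patterns one layer at a time goes back to Bartlett, Maiorov and
Meir (1998), see also Goldberg and Jerrum (1995) and Bartlett et al.\ (2019).
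It also underlies the VC bound of KKW. Lemma \ref{le:risk} is an oracle
inequality of a familiar type. Its proof uses the double sample of Vapnik and
Chervonenkis (1971) and an exponential moment in the manner of Catoni (2007)
and Liang, Rakhlin and Sridharan (2015). Our contribution is the way these
devices are combined.

\subsection{Notation}
\label{se:not}
We write $\sigma(z)=\max\{z,0\}$ for the ReLU function, $\IND$ for indicators,
and $\|\cdot\|_\infty$ for the supremum norm. For $p\geq1$ let
$q=\lceil p\rceil-1$. A function $g:\R^d\to\R$ is $(p,C)$--smooth if it is $q$
times differentiable and its partial derivatives of order $q$ are H\"older
continuous with exponent $p-q$ and constant $C$.

Such a $g$ differs from its Taylor polynomial of degree $q$ at $\bx$ by at
most a constant $c(d,p,C)$ on $\bx+[0,2]^d$. All norms on the polynomials of
degree at most $q$ are equivalent. Hence, if $g$ takes values in $[0,1]$, its
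derivatives up to order $q$ and its Lipschitz constant are bounded in terms
of $d$, $p$ and $C$.

\subsection{Outline of the paper}
Section \ref{se2} recalls the estimate, Section \ref{se3} states the theorem,
and Section \ref{se4} contains the proof.

\section{Convolutional neural network image classifiers}
\label{se2}
A convolutional network with $L_1$ layers, $k^{(1)}$ channels per layer and
filter sizes $M_1,\dots,M_{L_1}$ starts from the single channel
$o^{(0)}_{\bi,1}=x_{\bi}$ and computes
\[
o^{(r)}_{\bi,s}=\sigma\Bigg(w^{(r)}_s+\sum_{s'}\;
\sum_{\bt\in\{0,\dots,M_r-1\}^2}w^{(r)}_{\bt,s',s}\cdot
o^{(r-1)}_{\bi+\bt,s'}\Bigg)
\]
for $\bi\in D$, $s=1,\dots,k^{(1)}$ and $r=1,\dots,L_1$. Here $s'$ runs over
the channels of layer $r-1$, and values at positions outside $D$ are zero.
Its output is
\[
\max\Bigg\{\sum_{s=1}^{k^{(1)}}w_s\cdot o^{(L_1)}_{\bi,s}\;:\;
\bi+\{0,\dots,M_{L_1}-1\}^2\subseteq D\Bigg\}.
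\]
The outputs of $t$ such networks, each with its own weights, are fed into a
fully connected network with $L_2$ hidden layers of $k^{(2)}$ neurons. Each of
these neurons applies $\sigma$ to an affine function of the preceding layer,
and the final output is an affine function of the last hidden layer. Let $\F$
be the class of functions on $[0,1]^D$ obtained when all weights range over
$\R$. The estimate is
\[
\eta_n=\arg\min_{f\in\F}\frac1n\sum_{i=1}^n|Y_i-f(\bX_i)|^2,
\qquad f_n=\IND_{\{\eta_n\geq1/2\}}.
\]
As in KKW, this definition presupposes a measurable choice of a minimizer.

\section{Main results}
\label{se3}

\begin{theorem}
\label{th1}
Let $n>1$, and let $\eta$ satisfy a generalized hierarchical max-pooling model
of order $d^*$ and level $l$ with smoothness constraints
$p_1,p_2\in[1,\infty)$. Let $c_1>0$ be arbitrary, and let $c_2\in\N$ be
sufficiently large, depending only on $p_1$, $p_2$ and $d^*$. Put
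\[
\rho_n=\max\Big\{n^{-\frac{p_1}{2p_1+4}},\,n^{-\frac{p_2}{2p_2+d^*}}\Big\},
\qquad
L_n=\max\Big\{\Big\lceil c_1n^{\frac{4}{2(2p_1+4)}}\Big\rceil,
\Big\lceil c_1n^{\frac{d^*}{2(2p_2+d^*)}}\Big\rceil\Big\},
\]
and define $f_n$ as in Section \ref{se2} with
\[
t=d^*,\quad L_1=\frac{4^l-1}{3}L_n+l,\quad L_2=L_n,\quad
k^{(1)}=\frac{2\cdot4^l+4}{3}+c_2,\quad k^{(2)}=c_2,
\]
\[
M_s=2^{\pi(s)},\qquad
\pi(s)=\sum_{i=1}^l\IND_{\{s\geq i+\sum_{r=l-i+1}^{l-1}4^rL_n\}}
\qquad(s=1,\dots,L_1).
\]
Then
\[
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
\leq c_3\cdot\sqrt{\log(nd_1d_2)}\cdot\rho_n,
\]
where $c_3$ depends only on $l,d^*,p_1,p_2,C_1,C_2,c_1$ and $c_2$.
\end{theorem}

\noindent
\textbf{Remark 1.} Since $n\geq2$ and $d_1d_2\geq4$, we have
$\sqrt{\log(nd_1d_2)}\leq3\sqrt{\log(d_1d_2)}\,(\log n)^2$. So Theorem
\ref{th1} implies Theorem 1 of KKW, which has the factor
$\sqrt{\log(d_1d_2)}\,(\log n)^2$ and requires $c_1$ to be large.

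\medskip
\noindent
\textbf{Remark 2.} In terms of $\rho_n$ and $N=(4^l-1)/3$, the parameters are
$L_n=\lceil c_1\sqrt n\rho_n\rceil$ and $k^{(1)}=2N+2+c_2$. Moreover
$\pi(s)=l$ for $s\geq l+(N-1)L_n=L_1-L_n$. Hence the last $L_n$ convolutional
layers have filter size $2^l$, and no filter is larger. Nothing else about
$\pi$ will be used.

\section{Proofs}
\label{se4}
From now on $\F$ has the parameters of Theorem \ref{th1}. Unless stated
otherwise, constants in $O(\cdot)$ depend only on the quantities listed
for $c_3$.

\subsection{Auxiliary results}
We quote two classical facts.

\begin{lemma}
\label{le:quote}
\textbf{a)} If $Y$ is a $\{0,1\}$-valued random variable, then
$\EXP e^{s(Y-\EXP Y)}\leq e^{s^2/8}$ for all $s\in\R$.

\noindent
\textbf{b)} Let $K,T,W\in\N$, and let $P_1,\dots,P_K$ be real polynomials of
degree at most $T$ in $W$ variables. Then
$(\IND_{\{P_k(\bw)\geq0\}})_{k=1}^K$ takes at most $(4eKT)^W$ values as $\bw$
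ranges over $\R^W$.
\end{lemma}

\noindent
\textbf{Proof.} For a) see Hoeffding (1963). Theorem 8.3 in Anthony and
Bartlett (1999), a version of a result of Warren (1968), gives the bound
$2(2eKT/W)^W$ if $K\geq W$. Listing each polynomial $W$ times yields b).
\hfill$\Box$

\medskip
Define the rounding map
\begin{equation}
\label{eq:Q}
Qz=\frac1{2n}\sum_{j=1}^{2n}\IND_{\{z\geq j/(2n)\}}\qquad(z\in\R).
\end{equation}
It projects $z$ onto $[0,1]$ and then rounds down to a multiple of $1/(2n)$.
Since $Qz\geq1/2$ if and only if $z\geq1/2$, inequality \eqref{eq:plug} holds
with $h_n=Q\eta_n$. Let $\Nu_n$ be the largest number of different
restrictions of the functions $Qf$, $f\in\F$, to a set of at most $2n$ images.

\begin{lemma}
\label{le:risk}
Let $\bar\eta:[0,1]^D\to[0,1]$ be measurable, and assume that on each finite
set of images $\bar\eta$ agrees with some member of $\F$. Then
\[
\EXP|h_n(\bX)-\eta(\bX)|^2\leq4\|\bar\eta-\eta\|_\infty^2
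+\frac{4(1+\log\Nu_n)}{n}.
\]
\end{lemma}

\noindent
\textbf{Proof.}
Draw $2n$ independent copies of $\bX$, grouped in $n$ pairs, and call this
collection $U$. In the $i$th pair let a fair coin decide which image is
$\bX_i$ and which is $\bX_i'$. Then draw $Y_i$ given $\bX_i$. This produces the
data together with an independent sample $\bX_1',\dots,\bX_n'$. For a
$[0,1]$-valued function $h$ set
\[
\ell_i(h)=(Y_i-h(\bX_i))^2-(Y_i-\eta(\bX_i))^2,\qquad
Z(h)=\sum_{i=1}^n\Big(\tfrac14(h-\eta)^2(\bX_i')-\ell_i(h)\Big).
\]
Fix $U$ and $h$. The summands of $Z(h)$ are then independent. With
$\delta=(h-\eta)(\bX_i)$ we have
$-\ell_i(h)=2\delta(Y_i-\eta(\bX_i))-\delta^2$, so by Lemma \ref{le:quote} a)
the mean of $e^{-\ell_i(h)}$ over $Y_i$ is at most $e^{-\delta^2/2}$. Let
$u,v\in[0,1]$ be the values of $(h-\eta)^2$ on the $i$th pair. Averaging also
over the coin, the exponential of the $i$th summand has mean at most
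\[
\tfrac12\big(e^{v/4-u/2}+e^{u/4-v/2}\big)\leq1.
\]
The inequality holds because the left-hand side is convex in $(u,v)$, and its
values at the corners of $[0,1]^2$ are $1$, $e^{-1/4}$ and
$(e^{1/4}+e^{-1/2})/2<0.95$. Thus $\EXP\{e^{Z(h)}|U\}\leq1$.

Now $Z(h)$ depends on $h$ only through its restriction to $U$, and the
restriction of $h_n$ lies in a set of at most $\Nu_n$ functions determined
by $U$. Summing over this set gives $\EXP e^{Z(h_n)}\leq\Nu_n$. By Jensen's
inequality,
\begin{equation}
\label{eq:jensen}
\frac n4\,\EXP|h_n(\bX)-\eta(\bX)|^2-\EXP\sum_{i=1}^n\ell_i(h_n)
=\EXP Z(h_n)\leq\log\Nu_n.
\end{equation}
Projection onto $[0,1]$ does not increase $\ell_i$, and rounding increases it
by at most $1/n$. Since $\bar\eta$ agrees with a member of $\F$ on
$\bX_1,\dots,\bX_n$, the definition of $\eta_n$ gives
\[
\sum_{i=1}^n\ell_i(h_n)\leq1+\sum_{i=1}^n\ell_i(\eta_n)
\leq1+\sum_{i=1}^n\ell_i(\bar\eta).
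\]
Insert this in \eqref{eq:jensen} and use
$\EXP\ell_i(\bar\eta)=\EXP|\bar\eta(\bX)-\eta(\bX)|^2$.
\hfill$\Box$

\subsection{An approximation result for convolutional neural networks}
We approximate smooth functions by programs and then let the networks run
these programs.

\begin{definition}
A \textbf{program} has a read-only input in $[0,1]^d$ and finitely many real
\textbf{registers}, which are initially zero. It is a fixed finite list of
\textbf{steps}. Each step overwrites one register by
\[
\lambda,\qquad\sigma(\lambda)\qquad\text{or}\qquad\IND_{\{\lambda\geq0\}},
\]
where $\lambda$ is an affine function, with fixed real coefficients, of the
input and the registers. The output is the final content of a designated
register.
\end{definition}

\noindent
The following three routines need only an absolute number of registers.
\begin{itemize}
\item[(i)] \emph{Table look-up.} For fixed reals $z_0,\dots,z_{S-1}$ and a
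variable $y\in[0,S)$, the entry
$z_{\lfloor y\rfloor}=z_0+\sum_{i=1}^{S-1}(z_i-z_{i-1})\IND_{\{y\geq i\}}$
is computed in $O(S)$ steps.
\item[(ii)] \emph{Reading a digit.} For $y\in[0,1)$, routine (i) gives the
leading digit $\lfloor By\rfloor$ in base $B$ in $O(B)$ steps. Replacing $y$
by $By-\lfloor By\rfloor$ removes this digit.
\item[(iii)] \emph{Multiplication.} If $b\in\{0,1\}$ and $|z|\leq H$, then
$bz=\sigma(z+H(2b-1))-Hb$. A suitable constant $H$ always exists, since after
any fixed list of steps the registers are bounded functions of the input.
Let $\tilde y=\sum_{i=1}^k2^{-i}b_i$ be $y\in[0,1)$ truncated to $k$ binary
digits. Reading these digits by (ii), we obtain $\tilde yz$ from $y$ and $z$
in $O(k)$ steps.
\end{itemize}

\begin{lemma}
\label{le:approx}
Let $p\geq1$, let $g:\R^d\to[0,1]$ be $(p,C)$--smooth, and let $0<\eps\leq1$.
There is a program with $R(d,p)$ registers and at most
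$c(d,p,C)\cdot\eps^{-d/(2p)}$ steps whose output $\bar g:[0,1]^d\to[0,1]$
satisfies $|\bar g-g|\leq\eps$ on $[0,1]^d$.
\end{lemma}

\noindent
\textbf{Proof.}
In this proof constants depend only on $d$, $p$ and $C$. Map $[0,1]^d$
affinely onto $[2/5,3/5]^d$, and multiply the transformed function by a fixed
$C^\infty$ cutoff which equals one on this cube and zero outside
$[1/3,2/3]^d$. By the derivative bounds of Subsection \ref{se:not}, this
affects only the constant $C$. So we may assume that $g$ vanishes outside
$[1/3,2/3]^d$ and that the input lies in $[0,1)^d$. Let
$M\in\{4,4^2,\dots\}$ and $S=M^{d/2}\in\N$. It suffices to reach error
$O(M^{-p})$ in $O(S)$ steps, because we can then take the least $M$ for which
this error bound is at most $\eps$.

\emph{In the first step} we encode $g$. Number the points
$\bnu\in\{0,\dots,M-1\}^d$ by
\[
j=\nu_1+M\nu_2+\dots+M^{d-1}\nu_d\in\{0,\dots,S^2-1\}.
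\]
The function $\bu\mapsto M^pg((\bnu+\bu)/M)$ is again $(p,C)$--smooth. Let
$P_j$ be its Taylor polynomial of degree $q$ at zero, with the coefficients
rounded down to integers. Then
\begin{equation}
\label{eq:taylor}
P_j(\bu)=M^pg\big((\bnu+\bu)/M\big)+O(1)\qquad(\bu\in[0,2]^d).
\end{equation}
Put $P_{S^2}=0$ and $\be=(1,0,\dots,0)$, and define polynomials $E_j$ with
integer coefficients by
\begin{equation}
\label{eq:rec}
P_{j+1}(\bu)=P_j(\bu+\be)+E_j(\bu).
\end{equation}
If $\nu_1<M-1$, then $j+1$ is the number of $\bnu+\be$, and \eqref{eq:taylor}
gives $E_j=O(1)$ on $[0,1]^d$. If $\nu_1=M-1$, then $P_j=P_{j+1}=E_j=0$,
because $g$ vanishes near all points with first coordinate $1-1/M$ or $0$.
By equivalence of norms, the coefficients of $E_j$ are therefore bounded
integers. So all $E_j$ belong to a fixed list of $B=O(1)$ polynomials, which
we identify with the digits in base $B$. For $\alpha=0,\dots,S-1$ let
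$y_\alpha\in[0,1)$ be the number with the $S$ digits
$E_{\alpha S},\dots,E_{\alpha S+S-1}$.

\emph{In the second step} we describe the program. Polynomials are stored by
their coefficients. For the input $\bx$ write $M\bx=\bnu+\bu$ with
$\bu\in[0,1)^d$, and write the number of $\bnu$ as $j=\alpha S+\beta$ with
$\alpha,\beta\in\{0,\dots,S-1\}$.
\begin{enumerate}
\item Truncating the coordinates of $\bx$ to $\log_2M$ binary digits by (iii)
gives $\bnu/M$, and hence $\bu$ and $j$, in $O(\log M)$ steps.
\item Routine (i), applied to $j/S$, gives $\alpha$, $y_\alpha$ and
$P_{\alpha S}$, and hence also $\beta$, in $O(S)$ steps.
\item For $i=0,\dots,S-1$ add
$(\IND_{\{\beta\geq i\}}-\IND_{\{\beta\geq i+1\}})P_{\alpha S+i}$ to a running
sum by (iii), read the next digit of $y_\alpha$ by (ii), look up the
coefficients of $E_{\alpha S+i}$ by (i), and replace $P_{\alpha S+i}$ by
$P_{\alpha S+i+1}$ using \eqref{eq:rec}, which is linear in the coefficients.
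Each round takes $O(1)$ steps, and the final sum is $P_j$.
\item Let $\tilde\bu$ be $\bu$ truncated to $\lceil p\log_2M\rceil$ binary
digits. Evaluating $z=M^{-p}P_j(\tilde\bu)$ takes $O(1)$ multiplications by
coordinates of $\tilde\bu$, hence $O(\log M)$ steps by (iii). Output
$\sigma(z)-\sigma(z-1)$, the projection of $z$ onto $[0,1]$.
\end{enumerate}
By \eqref{eq:taylor} and the Lipschitz continuity of $g$ we have
$z=g(\bx)+O(M^{-p})$. There are $O(S+\log M)=O(S)$ steps. Only a fixed number
of scalars, points and polynomials is stored at any time, so the number of
registers depends only on $d$ and $p$.
\hfill$\Box$

\begin{lemma}
\label{le:sim}
Let $\bar f^{(1)},\dots,\bar f^{(d^*)}:[0,1]^I\to[0,1]$ be computed by programs
with $R_1$ registers, and $\bar g:[0,1]^{d^*}\to[0,1]$ by a program with $R_2$
registers. Assume that each program has at most $L_n$ steps, that
$2R_1+1\leq k^{(1)}$, and that $2R_2+d^*\leq k^{(2)}$. Then on each finite set
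of images the function
\begin{equation}
\label{eq:etabar}
\bar\eta(\bx)=\bar g\Big(\max_{\bi\in J}\bar f^{(1)}(\bx_{\bi+I}),\dots,
\max_{\bi\in J}\bar f^{(d^*)}(\bx_{\bi+I})\Big)
\end{equation}
agrees with some member of $\F$.
\end{lemma}

\noindent
\textbf{Proof.}
Only finitely many values $\lambda$ occur when $\bar\eta$ is evaluated on the
given images. Choose $\kappa>0$ such that $\kappa\lambda\leq-1$ for all the
negative ones. In these evaluations the result of every step is a difference
of two ReLU neurons:
\[
\lambda=\sigma(\lambda)-\sigma(-\lambda),\qquad
\sigma(\lambda)=\sigma(\lambda)-\sigma(0),\qquad
\IND_{\{\lambda\geq0\}}=\sigma(\kappa\lambda+1)-\sigma(\kappa\lambda).
\]

In the $a$th convolutional network let the first channel carry the image
through all layers, which is possible since $\sigma(x)=x$ for $x\geq0$.
Represent each register of the program for $\bar f^{(a)}$ by the difference of
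two further channels, which are zero in the first $L_1-L_n$ layers. In each
of the last $L_n$ layers the filter has size $2^l$. At position $\bi\in J$ it
therefore sees the window $\bx_{\bi+I}$ in the first channel, as well as the
registers at $\bi$. Any affine function of these can serve as the argument of
a neuron, with weights that do not depend on $\bi$. By the identities above,
one layer executes one step at all $\bi\in J$ simultaneously; registers which
are not overwritten are copied by the first identity. Output weights $1$ and
$-1$ on the two channels of the output register then give
$\max_{\bi\in J}\bar f^{(a)}(\bx_{\bi+I})$.

The $L_n$ fully connected layers execute the program for $\bar g$ in the same
way, with $d^*$ neurons carrying its nonnegative inputs.
\hfill$\Box$

\subsection{A bound on the number of rounded networks}

\begin{lemma}
\label{le:count}
We have $\log\Nu_n=O\big(L_n^2\log(nd_1d_2)\big)$.
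\end{lemma}

\noindent
\textbf{Proof.}
Fix $2n$ images. Since filters are shared between positions, $f\in\F$ has
$W=O(L_n)$ weights. We evaluate $Qf$ on all the images in $T=L_1+L_2+2=O(L_n)$
stages: the convolutional layers, the max-pooling, the fully connected
layers, and the rounding. In each stage we record the outcomes of tests of
the form $z\geq0$. In a layer, $z$ runs over the arguments of $\sigma$. In
the max-pooling, $z$ runs over the differences of two candidates for the same
maximum. In the rounding, $z$ runs over the numbers $f(\bx)-j/(2n)$ from
\eqref{eq:Q}. Each stage has at most $K=O((nd_1d_2)^2)$ tests.

Fix the outcomes of all stages before stage $r$. They determine for each
earlier neuron whether it returns its argument or zero, and for each earlier
maximum a position where it is attained. On the set of weight vectors with
these outcomes, every $z$ tested in stage $r$ is therefore a fixed polynomial
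in the weights. Its degree is at most $r$, since each stage raises the degree
by at most one. By Lemma \ref{le:quote} b), the outcomes can be continued
through stage $r$ in at most $(4eKT)^W$ ways.

The outcomes of the last stage determine the values of $Qf$. Hence
$\Nu_n\leq(4eKT)^{WT}$, and the assertion follows since $L_n=O(\sqrt n)$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
Let $R=\max\{R(4,p_1),R(d^*,p_2)\}$ and $c_2\geq2R+d^*$. Put $\eps=A\rho_n$,
with a constant $A$ chosen below. We may assume $\eps\leq1$, since otherwise
the assertion holds for any $c_3\geq A$.

Apply Lemma \ref{le:approx} with accuracy $\eps$ to $g$ and to all nodes in
\eqref{eq:model}. Let $\bar f^{(a)}$ arise from $f^{(a)}$ by replacing each
node by its approximation, and define $\bar\eta$ by \eqref{eq:etabar}. All
intermediate values lie in $[0,1]$, so these compositions are well defined.

To compute $\bar f^{(a)}$, run the programs of its $N$ nodes one after the
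other, from the leaves to the root, in the same $R$ registers. After each run
save the result in a register of its own and reset the $R$ registers to zero.
This is a program with $N+R$ registers and $O(\eps^{-4/(2p_1)})$ steps. The
program for $\bar g$ has $R$ registers and $O(\eps^{-d^*/(2p_2)})$ steps. For
$(p,d)=(p_1,4)$ and for $(p,d)=(p_2,d^*)$ we have
\[
\eps^{-\frac d{2p}}\leq A^{-\frac d{2p}}\cdot n^{\frac d{2(2p+d)}}
\leq A^{-\frac d{2p}}\cdot L_n/c_1 .
\]
So we can fix $A=O(1)$ such that all these programs have at most $L_n$ steps.
As $2(N+R)+1\leq k^{(1)}$ and $2R+d^*\leq k^{(2)}$, Lemma \ref{le:sim} shows
that $\bar\eta$ satisfies the assumption of Lemma \ref{le:risk}.

Let $\Lambda=O(1)$ be a common Lipschitz constant of $g$ and all nodes with
respect to the maximum norm. If the arguments of one of these functions are
perturbed by at most $\delta$ and the function is replaced by its
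approximation, then the value changes by at most $\eps+\Lambda\delta$. Taking
a maximum over positions does not enlarge the error. Passing through the $l$
levels and then through $g$, we get
\[
\|\bar\eta-\eta\|_\infty\leq(1+\Lambda+\dots+\Lambda^l)\,\eps=O(\rho_n).
\]
Since $1\leq L_n\leq(c_1+1)\sqrt n\rho_n$, Lemmas \ref{le:risk} and
\ref{le:count} yield
\[
\EXP|h_n(\bX)-\eta(\bX)|^2
=O\Big(\rho_n^2+\frac{L_n^2\log(nd_1d_2)}{n}\Big)
=O\big(\rho_n^2\log(nd_1d_2)\big),
\]
and the theorem follows from \eqref{eq:plug}.
\hfill$\Box$

\begin{thebibliography}{99}
\small

\bibitem{AB} Anthony, M., and Bartlett, P. L. (1999).
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press.

\bibitem{BHLM} Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019).
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear
neural networks. \emph{J. Mach. Learn. Res.} \textbf{20}(63), 1--17.

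\bibitem{BMM} Bartlett, P. L., Maiorov, V., and Meir, R. (1998).
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation} \textbf{10}, 2159--2173.

\bibitem{Ca} Catoni, O. (2007).
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of
Statistical Learning}. IMS Lecture Notes--Monograph Series 56.

\bibitem{GJ} Goldberg, P. W., and Jerrum, M. R. (1995).
Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by
real numbers. \emph{Machine Learning} \textbf{18}, 131--148.

\bibitem{Ho} Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

\bibitem{KiL} Kidger, P., and Lyons, T. (2020).
Universal approximation with deep narrow networks. \emph{Proc. COLT 2020}.

\bibitem{KKW} Kohler, M., Krzy\.zak, A., and Walter, B. (2020).
On the rate of convergence of image classifiers based on convolutional neural
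networks. arXiv:2003.01526.

\bibitem{KL20} Kohler, M., and Langer, S. (2020).
Statistical theory for image classification using deep convolutional neural
networks with cross-entropy loss. arXiv:2011.13602.

\bibitem{KL21} Kohler, M., and Langer, S. (2021).
On the rate of convergence of fully connected deep neural network regression
estimates. \emph{Ann. Statist.} \textbf{49}, 2231--2249.

\bibitem{KW} Kohler, M., and Walter, B. (2022).
Analysis of convolutional neural network image classifiers in a rotationally
symmetric model. arXiv:2205.05500.

\bibitem{KT} Kolmogorov, A. N., and Tikhomirov, V. M. (1959).
$\eps$-entropy and $\eps$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk} \textbf{14}(2), 3--86.

\bibitem{KCLS} Kong, I., Chen, J., Langer, S., and Schmidt-Hieber, J. (2025).
On the expressivity of deep Heaviside networks. arXiv:2505.00110.

\bibitem{LRS} Liang, T., Rakhlin, A., and Sridharan, K. (2015).
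Learning with square loss: localization through offset Rademacher complexity.
\emph{Proc. COLT 2015}.

\bibitem{Na} Nagler, T. (2026).
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693.

\bibitem{PLYS} Park, S., Lee, J., Yun, C., and Shin, J. (2021).
Provable memorization via deep neural networks using sub-linear parameters.
\emph{Proc. COLT 2021}. arXiv:2010.13363.

\bibitem{VC} Vapnik, V. N., and Chervonenkis, A. Ya. (1971).
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory Probab. Appl.} \textbf{16}, 264--280.

\bibitem{Wa} Walter, B. (2021).
Analysis of convolutional neural network image classifiers in a hierarchical
max-pooling model with additional local pooling. arXiv:2106.05233.

\bibitem{War} Warren, H. E. (1968).
Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} \textbf{133}, 167--178.

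\bibitem{Ya} Yarotsky, D. (2018).
Optimal approximation of continuous functions by very deep ReLU networks.
\emph{Proc. COLT 2018}.

\bibitem{YZ} Yarotsky, D., and Zhevnerchuk, A. (2020).
The phase diagram of approximation rates for deep neural networks.
\emph{Proc. NeurIPS 2020}. arXiv:1906.09477.

\end{thebibliography}

\end{document}
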